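# Stochastic Convex Optimization with Symmetric Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

The first examples on which empirical minimization fails in stochastic convex optimization use dimension $2^n$ for a sample of size $n$, and they treat all coordinates alike. Later examples need only linear dimension, but give up this symmetry. We ask how large the dimension must be if symmetry is kept. For binary data the answer is $2^{\Theta(\sqrt n)}$. More precisely, in high dimension $d$ the worst-case suboptimality of the empirical minimizer is $\min\{1,(\log d)/\sqrt n\}$ up to absolute constants, even if the minimizer is required to be unique. Over an alphabet of $q$ letters the rate becomes $\sqrt{q/n}\,\log(ed/q)$, which interpolates down to linear dimension. We also determine the rate of uniform convergence up to a logarithm of the accuracy, and show that both convexity and full symmetry are needed.

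## 1 Introduction

Let $f(w;\theta)$ be convex and 1-Lipschitz in $w$ on the Euclidean unit ball $W\subset\mathbb R^d$. Given an i.i.d. sample $\theta_1,\dots,\theta_n$, the task is to approximately minimize

$$F(w)=\mathbb E_\theta f(w;\theta).\tag{1}$$

Write $w^\star$ for a minimizer of $F$, and $\hat w$ for a minimizer of $\hat F(w)=\frac1n\sum_i f(w;\theta_i)$.

Shalev-Shwartz, Srebro and Sridharan [1] showed that regularization achieves suboptimality $O(1/\sqrt n)$ in any dimension, while $\hat w$ can be suboptimal by a constant. Their example is

$$f_{(2)}(w;\theta)=\|w*\theta\|,\qquad \theta\in\{0,1\}^d,\tag{2}$$

where $*$ is the coordinatewise product and $d=2^n$. Feldman [2] obtained failure with $d=O(n)$, Carmon, Livni and Yehudayoff [3] gave a nearly matching bound at all accuracies, and Burla and Livni [4] made the bad minimizer unique.

The constructions in linear dimension rely on a code in which each coordinate has its own role. The objective (2) has no such structure. It is *symmetric*:

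$$f(\pi w;\pi\theta)=f(w;\theta)\quad\text{for every permutation }\pi\text{ of the coordinates.}\tag{3}$$

So are the other counterexamples in [1], and so is its motivating example $\|w-\theta\|_p$. Is exponential dimension the price of symmetry? The results above place the sample complexity of symmetric problems between $\log d$ and $d$, and we know of no work narrowing this range.

We show that it is $\log^2d$. When $\theta$ has entries in an alphabet of size $q$, the worst case over symmetric problems is

$$\mathbb E F(\hat w)-F(w^\star)\;\asymp\;\min\Big\{1,\ \sqrt{\frac qn}\,\log\frac{ed}{q}\Big\}\tag{4}$$

for $C\le n\le\min\{\sqrt{qd},\,d/C\}$, with absolute constants. Replacing the Euclidean norm in (2) by a suitable symmetric norm already destroys uniform convergence in dimension $2^{O(\sqrt n)}$. No symmetric objective with binary data does so in dimension $2^{o(\sqrt n)}$.

The two logarithms have different sources. A unit vector can spread its mass over about $\log d$ scales of magnitude, which a symmetric function can tell apart. At each scale, the location of the mass holds another $\log d$ bits, which $\theta$ can query. The lower bound stores one retrievable bit for each pair of a scale and a location bit. The upper bound shows that a random description of this length determines $f(w;\theta)$ to constant accuracy.

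Decomposition into scales is familiar from algorithms for symmetric norms [5, 6]. Our storage scheme adapts the row-and-column protocol of Merlin–Arthur communication [7, 8]. Other borrowed ideas are credited where they are used.

## 2 Setup and Background

Let $2\le q\le d$ and $\theta\in\{0,\dots,q-1\}^d$. We call $\theta[j]$ the *color* of coordinate $j$. A *symmetric problem* consists of a convex 1-Lipschitz objective satisfying (3) and an arbitrary distribution over $\theta$. The distribution need not be symmetric. Subtracting $f(0;\theta)$ changes no suboptimality, so in upper bounds we assume $f(0;\theta)=0$.

The letters $c,C$ denote positive absolute constants, which may change between occurrences and are not optimized. We write $x^\downarrow$ for the nonincreasing rearrangement of $x$, and $x_+,x_-\ge0$ for its positive and negative parts. A *symmetric norm* is invariant under permutations and sign changes.

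The lower bound uses a standard theorem on sparse recovery.

**Theorem 1** ([9, Chapter 9])**.** *Let $A$ be an $m\times M$ matrix of independent uniform signs, with $m\ge Ck\log(eM/k)$. With probability at least $1-2e^{-cm}$, every $k$-sparse vector $x$ is the unique minimizer of $\|z\|_1$ subject to $Az=Ax$.*

The upper bound uses a standard maximal inequality.

**Lemma 2.** *Let $Y_j(t)$ be independent, nonnegative, continuous processes, all nondecreasing or all nonincreasing. Put $Y_j^*=\sup_tY_j(t)$. Then*

$$\mathbb E\sup_t\Big|\sum_j\big(Y_j(t)-\mathbb EY_j(t)\big)\Big|^2\le C\sum_j\mathbb E(Y_j^*)^2 .$$

*Proof.* Symmetrize and condition on the paths. If $Y(t)\le Y(t')$ coordinatewise, then $\|Y(t')-Y(t)\|^2\le\|Y(t')\|^2-\|Y(t)\|^2$. The path is therefore covered by $1+\|Y^*\|^2/\delta^2$ balls of radius $\delta$. Dudley's inequality bounds the $L_2$ norm of the Rademacher supremum by $C\|Y^*\|$. ∎

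## 3 Failure in Subexponential Dimension

In this section, let

$$\varepsilon_0=\min\{1,\sqrt{q/n}\,\log(d/n)\}.$$

We first construct a symmetric objective that can read any bit of a table stored in $w$.

**Parameters.** Fix $N_0$ with $16\le N_0\le d/C$. Choose, in this order:

- $r$, the largest multiple of 16 with $r^2\le16N_0$ and $2^{25r}\le d/(2N_0)$;
- $h$, the largest integer at most $q-1$ with $hr^2\le16N_0$;
- $J$, the largest integer with $N:=Jhr^2/16\le N_0$.

Then $N\ge N_0/2$. By maximality, either $J\le4$, or both $h=q-1$ and $r\ge c\log(d/N_0)$. Hence

$$\rho:=(8J)^{-1/2}\ \ge\ c\min\{1,\sqrt{q/N_0}\,\log(d/N_0)\}.\tag{5}$$

Put $L=hr$ and $K=L/16$, so that $N=JrK$. Take a linear map $\Gamma:\mathbb F_2^K\times\mathbb F_2^K\to\mathbb F_2^L$ sending every nonzero input to a word of weight at least $L/4$. One exists, since by Hoeffding's inequality a random map fails with probability at most $2^{L/8}e^{-L/8}<1$.

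**Coordinates.** Call the $2L$ pairs $(k,\beta)\in[L]\times\mathbb F_2$ *slots*. Match them bijectively with the pairs consisting of a color in $[h]$ and a size in $\{2^{12j}:1\le j\le2r\}$.

For each $p\in[J]$, slot $(k,\beta)$ and $z\in\mathbb F_2^r$, reserve a separate *cell* of coordinates with the size of that slot. Let $u_{p,k,\beta,z}$ be its indicator, normalized to unit length. The cells use at most $2Jh\,2^{25r}\le d/2$ coordinates. The remaining coordinates are *spare*.

**Storing a table.** A table $s\in\mathbb F_2^{[J]\times[r]\times[K]}$ has rows $s_{p,a}\in\mathbb F_2^K$. Encode each row, and let $z(p,k)=(\Gamma(s_{p,a},0)_k)_{a\in[r]}$ be the resulting columns. Set

$$w_s=\frac1{\sqrt{8LJ}}\sum_{p,k,\beta}u_{p,k,\beta,z(p,k)},\qquad\text{so that }\|w_s\|=\tfrac12 .$$

**Reading a bit.** For $i=(p,a,b)$, the *query* $\theta^{(i)}$ gives the cell $(p,k,\beta,z)$ the color of its slot whenever $\beta=z_a+\Gamma(0,e_b)_k$. All other coordinates receive color 0. By linearity, the part of $w_s$ with nonzero color has exactly one cell in each slot $(k,y_k)$, where $y=\Gamma(s_{p,a},e_b)$. Its norm is $\rho$.

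For any word $y$ and color $\kappa$, define $g_{y,\kappa}=L^{-1/2}\sum_k u_{1,k,y_k,0}$, summing over those $k$ for which the slot $(k,y_k)$ has color $\kappa$. Then $\sum_\kappa\|g_{y,\kappa}\|^2=1$. Let $\mathcal Y=\{\Gamma(x,e_b):b\in[K],\ x_b=1\}$ and

$$f_{(6)}(w;\theta)=\max_{y'\in\mathcal Y}\ \sum_{\kappa=1}^h\big\langle g_{y',\kappa}^\downarrow,\ |w*\mathbf 1_{\theta=\kappa}|^\downarrow\big\rangle.\tag{6}$$

This objective satisfies (3) and is a maximum of linear functions of norm at most one. We claim that

$$f_{(6)}(w_s;\theta^{(i)})=\rho\ \text{ if }s_i=1,\qquad f_{(6)}(w_s;\theta^{(i)})\le0.79\rho\ \text{ if }s_i=0.\tag{7}$$

The part of $w_s$ with color $\kappa$ is a rearrangement of $\rho g_{y,\kappa}$. If $s_i=1$, then $y\in\mathcal Y$, which gives the equality.

If $s_i=0$, then $y$ agrees with each $y'\in\mathcal Y$ in at most $3L/4$ positions. Under any rearrangement, normalized indicators of sizes $m\le m'$ have inner product at most $\sqrt{m/m'}$. Within a color, equal sizes occur only for equal slots. The value is thus at most $\rho\,(3/4+2\sum_{j\ge1}64^{-j})<0.79\rho$.

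**Theorem 3.** *For $n\le d/C$ there is a symmetric problem such that every sample of size $n$ satisfies $\sup_w(F(w)-\hat F(w))\ge c\varepsilon_0$. For $q=2$, the objective is $\|w*\theta\|_X$ for a symmetric norm with $\|\cdot\|_X\le\|\cdot\|$.*

*Proof.* Use $f_{(6)}$ with $N_0=20n$ and a uniformly random query. Let $s$ indicate the queries absent from the sample. Since $N\ge10n$, (7) gives $F(w_s)\ge0.9\rho$ and $\hat F(w_s)\le0.79\rho$. Apply (5). For $q=2$ the norm is $\|x\|_X=\max_{y\in\mathcal Y}\langle g_{y,1}^\downarrow,|x|^\downarrow\rangle$. ∎

For the objective $(f_{(6)}-7\rho/8)_+$, the same $w_s$ is a bad empirical minimizer, but $0$ is a good one. We next make the bad minimizer unique.

Following Burla and Livni [4], we let the minimizer record the sample, and use a convex maximum to translate the record into a bad point. The additional difficulty is that a symmetric function cannot refer to the coordinates where this point should be supported. We record the sample in the sum of the coordinates and locate the support by sparse recovery.

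**Theorem 4.** *For $C\le n\le d/C$ there is a symmetric problem for which, with probability at least $1/2$, the empirical minimizer is unique and $F(\hat w)-F(w^\star)\ge c\varepsilon_0$.*

*Proof.* Take $N_0=n/C_1$ for a large constant $C_1$, and number the queries $\theta^{(1)},\dots,\theta^{(N)}$. Let $\theta^{(0)}$ be the indicator of the $d_0$ spare coordinates. Add $n$ *probes* $\theta^{(N+1)},\dots,\theta^{(N+n)}$, each the indicator of an independent uniformly random union of cells.

Define the *label* of any $\theta$ by

$$\lambda(\theta)=(|\operatorname{supp}\theta|-d_0)\bmod(N+n+1).$$

It is invariant under permutations. By giving color 1 to some spare coordinates in each query and probe, we arrange that $\lambda(\theta^{(i)})=i$. This does not affect (7).

The distribution draws a uniform query with probability $p_0=N/(20n)$, draws $\theta^{(0)}$ with probability $1/4$, and otherwise draws a uniform probe. Call a sample *good* if:

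1. it contains at most $N/2$ queries;
2. it contains $\theta^{(0)}$;
3. its probes, written as sign vectors indexed by cells, have the recovery property of Theorem 1 for sparsity $2LJ$.

The first condition has probability at least $0.9$, by Markov's inequality. The second fails with probability $(3/4)^n$. Each probe appears with probability at least $1-e^{-1/2}$, so by bounded differences at least $n/4$ distinct probes appear, except with probability $e^{-cn}$. There are $2LJ2^r$ cells, so Theorem 1 needs at most $CLJr=16CN$ probes. This is at most $n/4$ for large $C_1$. By averaging, we can fix the probes so that the sample is good with probability at least $1/2$.

All the vectors $w_s$ have the same coordinate sum. Let $t=t(w)$ be the coordinate sum of $w$ divided by this value. Choose $\omega_0,\dots,\omega_{N+n}\in[1,1.1]$ linearly independent over $\mathbb Q$. For each histogram $\nu$ of $n$ labels, put

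$$t_\nu=\frac1n\sum_i\nu_i\omega_i,\qquad v_\nu=t_\nu w_{s(\nu)},$$

where $s(\nu)$ indicates the queries with $\nu_i=0$. The numbers $t_\nu$ are distinct. With $\lambda=\lambda(\theta)$, define

$$\Pi_\nu(w;\theta)=\|w_-\|+(\|w\|-\|v_\nu\|)_++\big|\langle w,\mathbf 1_{\theta\ne0}\rangle-\langle v_\nu,\mathbf 1_{\theta^{(\lambda)}\neq0}\rangle\big|$$

and

$$\begin{aligned}f_{(8)}(w;\theta)={}&\tfrac12\mathbf 1_{1\le\lambda\le N}\,\big(f_{(6)}(w;\theta)-7\rho/8\big)_+\\&+\eta\Big[t^2-4\omega_\lambda t+\max_\nu\big\{2t_\nu t-t_\nu^2+\eta'\,\Pi_\nu(w;\theta)\big\}\Big].\end{aligned}\tag{8}$$

Choose $\eta'>0$ so that $\eta'\Pi_\nu(w;\theta)$ is always smaller than the least squared gap between the numbers $t_\nu$. Then choose $\eta>0$ so that the second line is $(p_0\rho/100)$-Lipschitz. The objective is convex, 1-Lipschitz and symmetric.

Consider a good sample with histogram $\nu$. Selecting this $\nu$ in each maximum gives

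$$\hat F(w)\ge\eta\Big[(t-t_\nu)^2-2t_\nu^2+\frac{\eta'}n\sum_{i=1}^n\Pi_\nu(w;\theta_i)\Big].$$

At $w=v_\nu$, the first line of (8) vanishes on the sample, because $1.1\cdot0.79<7/8$. The terms $\Pi_\nu$ vanish too, and each maximum is attained at $\nu$ by the choice of $\eta'$. Thus $\hat F(v_\nu)=-2\eta t_\nu^2$ is the minimum. Every minimizer $w$ therefore has $t(w)=t_\nu$ and $\Pi_\nu(w;\theta_i)=0$ for all $i$.

Such a $w$ is nonnegative, and it vanishes on the spare coordinates because $\theta^{(0)}$ was sampled. Its vector of cell sums has the same $\ell_1$ norm and the same signed probe measurements as that of $v_\nu$. The latter is $2LJ$-sparse, so the two vectors of cell sums agree. Since $v_\nu$ is constant on cells and $\|w\|\le\|v_\nu\|$, we get $w=v_\nu$.

Finally, at least half the queries are unseen, so

$$F(v_\nu)-F(0)\ge p_0\rho/32-p_0\rho/100.$$

Since $p_0\ge1/(40C_1)$, (5) completes the proof. ∎

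## 4 Empirical Minimization of a Symmetric Objective

We now show that no symmetric problem is worse than the one just constructed. The guarantee covers approximate minimizers as well, with linear dependence on their empirical suboptimality. Put

$$\ell=\log(ed/q),\qquad D=q\ell^2.$$

**Theorem 5.** *Let $\varepsilon=\sqrt{D/n}\le1$. Every symmetric problem satisfies*

$$\mathbb E\sup_{w\in W}\Big[F(w)-F(w^\star)-6\big(\hat F(w)-\hat F(\hat w)\big)\Big]\le C\varepsilon,\tag{9}$$

$$\mathbb E\sup_{w\in W}|F(w)-\hat F(w)|\le C\varepsilon\log(e/\varepsilon).\tag{10}$$

When $n\le\min\{\sqrt{qd},d/C\}$ we have $\log(d/n)\ge c\ell$, so (9) and Theorem 4 prove (4). Both bounds rest on a short random description of $w$ that is chosen without knowing $\theta$.

**Lemma 6.** *For $0<\alpha\le1$ there are a set $\Sigma$ with $\log|\Sigma|\le CD/\alpha^2$, a random seed $U$, and maps $\sigma_U:W\to\Sigma$ with the following property. For each $\theta$, some function of $(U,\sigma_U(w))$ estimates $f(w;\theta)$ with mean squared error at most $C\alpha^2$, for every $w\in W$. The same holds for each linear function $\langle g,w\rangle$ with $\|g\|\le1$.*

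*Proof.* **Step 1: the objective depends stably on partial sums.** Fix $\theta$, and let $B$ range over its nonempty color classes. Write $\operatorname{top}_k(x)$ and $\operatorname{bot}_k(x)$ for the sums of the $k$ largest and $k$ smallest entries of $x$. Let $\Lambda(w)$ be the array of numbers $\operatorname{top}_k(\pm w_B)$, $k\le|B|$. On such arrays use the norm

$$\|e\|_\star^2=\sum_{B,\pm}\ \sum_{m}\frac1m\max_{m\le k<2m}e_{B,\pm,k}^2,$$

where $m$ runs over $1,2,4,\dots$ up to $|B|$. We claim that

$$|f(w;\theta)-f(v;\theta)|\le\sqrt2\,\|\Lambda(w)-\Lambda(v)\|_\star.\tag{11}$$

Let $G$ be the group of permutations fixing $\theta$. By symmetry and convexity, $f(\cdot;\theta)\le f(v;\theta)$ on $\operatorname{conv}(Gv)$. Hence

$$f(w;\theta)-f(v;\theta)\le\operatorname{dist}(w,\operatorname{conv}(Gv))\le\sup_{\|g\|\le1}\sum_B\langle g_B^\downarrow,\ w_B^\downarrow-v_B^\downarrow\rangle .$$

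Within a class, use $\langle g^\downarrow,x^\downarrow\rangle=\langle(g_+)^\downarrow,x^\downarrow\rangle+\langle(g_-)^\downarrow,(-x)^\downarrow\rangle$. For a nonincreasing sequence $a\ge0$, extended by zero,

$$\langle a,x^\downarrow\rangle=\sum_k(a_k-a_{k+1})\operatorname{top}_k(x).$$

The coefficients with $m\le k<2m$ sum to at most $a_m$, and $\sum_m ma_m^2\le2\|a\|^2$. Cauchy–Schwarz gives (11).

Given an estimate $\hat\Lambda$ of $\Lambda(w)$, we output $\min_{v\in W}\{f(v;\theta)+\sqrt2\|\Lambda(v)-\hat\Lambda\|_\star\}$. By (11), its error is at most $\sqrt2\|\Lambda(w)-\hat\Lambda\|_\star$.

**Step 2: estimating the partial sums.** We use coordinated sampling [10]. Let $T=\lceil q\ell/\alpha^2\rceil$ and $p(u)=\min\{1,Tu^2\}$, and let $U_1,\dots,U_d$ be independent and uniform on $(0,1)$. The description keeps $w_j$ if $U_j\le p(w_j)$ and replaces it by zero otherwise.

Since $\operatorname{top}_k(x)=\operatorname{top}_k(x_+)-\operatorname{bot}_k(x_-)$, it suffices to estimate both kinds of sums for $x=(w_B)_\pm$. Put $b=|B|$. We bound the errors simultaneously over $m\le k<2m$.

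*Largest entries.* We have $\operatorname{top}_k(x)=\min_{t\ge0}\{kt+\sum_j(x_j-t)_+\}$. Estimate it by replacing $(x_j-t)_+$ with

$$Y_j(t)=(x_j-t)_+\,\mathbf 1[U_j\le p(x_j)]/p(x_j),$$

taken to be zero if $x_j=0$. Let $I$ index the $\min\{2m,b\}$ largest entries. The error is at most $\sup_t|\sum_{j\in I}(Y_j(t)-\mathbb EY_j(t))|$. For one direction, take $t=x^\downarrow_k$, where all terms outside $I$ vanish. For the other, discard those terms, which are nonnegative.

Terms with $p(x_j)=1$ are deterministic, and the others satisfy $\mathbb EY_j(0)^2\le1/T$. By Lemma 2, the expected maximal squared error is at most $Cm/T$.

*Smallest entries.* Put $u_1=(bT)^{-1/2}$ and $u_2=T^{-1/2}$. Raise all entries below $u_1$ to $u_1$. This changes $\operatorname{bot}_k$ by at most $ku_1\le\sqrt{k/T}$. With $A(u)=\#\{j:x_j<u\}$,

$$\operatorname{bot}_k(x)=\sup_{t\ge0}\int_0^t(k-A(u))\,du.$$

Estimate it by replacing $A$ with

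$$\hat A(u)=\#\{j:x_j<u,\ U_j\le p(u)\}/p(u).$$

This is computable from $U$ and the description. It is zero for $u\le u_1$, and for larger $u$ every coordinate with $U_j\le p(u)$ and $x_j\ge u$ was kept. It is unbiased, and exact outside $[u_1,u_2]$.

Let $t_0=\sup\{u:A(u)\le4m\}$, possibly infinite. The supremum defining $\operatorname{bot}_k$ may be restricted to $t\le t_0$, so the error is at most

$$\sup_{t\le t_0}\Big|\int_0^t(\hat A-A)\,du\Big|+\int_{t_0}^\infty(2m-\hat A(u))_+\,du.\tag{12}$$

By the Chernoff bound, the last integrand has $L_2$ norm at most $2me^{-mTu^2/4}$. Its integral thus has $L_2$ norm at most $C\sqrt{m/T}$.

For the first term, apply Lemma 2 to the contributions of the individual coordinates to $\int\hat A$ over $[0,t]\cap[u_1,u_2]$. The largest value of the $j$th contribution has second moment at most

$$2\int_{u_1}^{u_2}\mathbf 1[x_j<u<t_0]\int_u^\infty\frac{du'}{Tu'^2}\,du=\frac2T\int_{u_1}^{u_2}\mathbf 1[x_j<u<t_0]\,\frac{du}u .$$

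Altogether, the expected maximal squared error is at most

$$\frac CT\Big(m+\int_{u_1}^{u_2}A(u)\,\mathbf 1[A(u)\le4m]\,\frac{du}u\Big).$$

Now divide by $m$ and sum over $m=1,2,4,\dots$. Since $\sum_m(A/m)\mathbf 1[A\le4m]\le8$ and $u_2/u_1=\sqrt b$, the class $B$ contributes at most $C\log(eb)/T$. By concavity,

$$\mathbb E\|\hat\Lambda-\Lambda(w)\|_\star^2\le\frac CT\sum_B\log(e|B|)\le\frac{Cq\ell}T\le C\alpha^2 .$$

For a linear function, the estimate $\sum_jg_jw_j\mathbf 1[U_j\le p(w_j)]/p(w_j)$ is unbiased and has variance at most $1/T$.

**Step 3: counting descriptions.** Before sampling, round $w$ toward zero to the grid $(\alpha/\sqrt d)\mathbb Z^d$. This moves it by at most $\alpha$. Clip all final estimates to $[-1,1]$. The number of kept coordinates has mean and variance at most $T$, so it exceeds $2T$ with probability at most $1/T$. In that event use the zero description, which adds at most $4/T$ to the mean squared error.

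Each description is now a grid point of $W$ with at most $k=\min\{d,2T\}$ nonzero entries. Counting supports and comparing volumes gives

$$|\Sigma|\le\binom dk\Big(\frac{C\sqrt{d/k}}{\alpha}\Big)^k\le\Big(\frac{Cd}{k\alpha^2}\Big)^{2k}.$$

For $C$ large, the last expression increases in $k$ up to $4d/\alpha^2$, which is at least $2T$ because $q\ell\le d$. Thus $\log|\Sigma|\le4T\log(Cd/q)\le CD/\alpha^2$. ∎

*Proof of Theorem 5.* For (10), fix the sample and take a set of functions $f(w;\cdot)$ that is $C'\alpha$-separated in the empirical $L_2$ norm. By Lemma 6 and Markov's inequality, some seed reconstructs at least half of them to within $C'\alpha/3$, provided $C'$ is large. These have distinct descriptions. The metric entropy at scale $\alpha$ is therefore at most $CD/\alpha^2$. Symmetrization and Dudley's integral, truncated at $\varepsilon$, give (10).

To avoid the logarithm in (9), we subtract the linear part of the objective, as in [3], and apply a margin argument in the manner of [11] at every level. Optimality of $w^\star$ provides subgradients $g_\theta$ at $w^\star$ with $\|g_\theta\|\le1$ and $\langle\mathbb Eg_\theta,w-w^\star\rangle\ge0$ on $W$. Put

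$$\Delta_w(\theta)=f(w;\theta)-f(w^\star;\theta)-\langle g_\theta,w-w^\star\rangle\in[0,4].$$

Write $P$ and $\hat P$ for population and sample averages. Since $\hat F(\hat w)\le\hat F(w^\star)$, the bracket in (9) is at most

$$P\Delta_w-6\hat P\Delta_w+12\|(P-\hat P)g_\theta\|.$$

The last term has expectation at most $12/\sqrt n$. For the others,

$$P\Delta_w-6\hat P\Delta_w\le3\varepsilon+3\int_\varepsilon^{4/3}\big[P(\Delta_w>3\gamma)-2\hat P(\Delta_w>\gamma)\big]\,d\gamma.\tag{13}$$

Fix $\gamma$. Estimate $\Delta_w(\theta)$ by Lemma 6 with three independent seeds, and let $\tilde\Delta_w(\theta)$ be the median. For each $w$ and $\theta$, its error exceeds $\gamma$ with probability at most $C(\alpha/\gamma)^4$. Given the seeds, the events $\{\theta:\tilde\Delta_w(\theta)>2\gamma\}$ form a family $\mathcal A$ of size at most $|\Sigma|^3$.

Any event $A$ satisfies

$$\mathbb E\,e^{n(P(A)-2\hat P(A))/2}=e^{nP(A)/2}\big(1-(1-e^{-1})P(A)\big)^n\le1.$$

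Hence $\mathbb E\max_{A\in\mathcal A}(P(A)-2\hat P(A))\le2\log|\mathcal A|/n$. Averaging over the seeds gives

$$\mathbb E\sup_w\big[P(\Delta_w>3\gamma)-2\hat P(\Delta_w>\gamma)\big]\le C(\alpha/\gamma)^4+C\varepsilon^2/\alpha^2 .$$

With $\alpha=\frac12(\varepsilon\gamma^2)^{1/3}$, this is at most $C(\varepsilon/\gamma)^{4/3}$. Its integral in (13) is at most $C\varepsilon$. ∎

The same argument explains why (2) itself needs exponential dimension. Reweighting the kept coordinates gives an unbiased estimate $\hat Z\ge0$ of $Z=\|w*\theta\|^2$ with variance at most $Z/T$. Thus $\mathbb E(\sqrt{\hat Z}-\sqrt Z)^2\le1/T$, and $T=\lceil\alpha^{-2}\rceil$ suffices. For this objective, Theorem 5 holds with $D=\log(ed)$.

## 5 The Roles of Convexity and Symmetry

The usual covering bound for uniform convergence in dimension $d$ uses only Lipschitz continuity. Theorem 5 also uses convexity, in (11), and the rate in (10) is false without it.

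To see this, let $d=n$ be odd, let $\theta$ be uniform on $\{\pm1\}^d$, and let $\psi$ clip its argument to $[-1,1]$. On the cube $\{\pm d^{-1/2}\}^d$ define

$$f_{(14)}(w;\theta)=d^{-1/4}\psi(\langle w,\theta\rangle).\tag{14}$$

At Hamming distance $k$, values differ by at most $2d^{-1/4}\min\{1,k/\sqrt d\}\le2\sqrt{k/d}$, which is the Euclidean distance. So $\min_v\{f_{(14)}(v;\theta)+\|w-v\|\}$, with $v$ ranging over the cube, is a 1-Lipschitz extension satisfying (3).

On the cube, $F=0$. Take $w=\operatorname{sign}(\sum_i\theta_i)/\sqrt d$. By the central limit theorem, $\langle w,\theta_1\rangle$ converges in distribution to $N(\sqrt{2/\pi},1)$. Hence $\mathbb E\hat F(w)\ge cn^{-1/4}$ for large $n$, whereas (10) would give $O(\log^2n/\sqrt n)$.

### Full vs Partial Symmetry

Suppose instead that (3) is required only for a permutation group $G$ with $|G|\le4^d$. This covers cyclic shifts, row and column permutations of a square matrix, and, by the theorem of Praeger and Saxl [12], every primitive group not containing the alternating group. Feldman's construction then survives with binary data.

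A spherical cap of Euclidean radius $1/20$ has measure at most $20^{1-d}$, and $8^d\,20^{1-d}<1$ for $d\ge4$. We can therefore greedily choose unit vectors $w_s$, $s\in\{0,1\}^d$, whose $G$-orbits are at mutual distance at least $1/20$. Inner products between different orbits are at most $\tau=1-1/800$. Let the weight $|\theta|$ be uniform on $[d]$, and set

$$f_{(15)}(w;\theta)=\max_{\pi\in G,\ s:\,s_{|\theta|}=1}\big(\langle\pi w_s,w\rangle-\tau\big)_+,\tag{15}$$

with value zero at $\theta=0$. If $n\le d/2$ and $s$ indicates the unseen weights, then $\hat F(w_s)=0$ but $F(w_s)-F(0)\ge1/1600$. Empirical minimization again fails in linear dimension.

## 6 Summary

The table gives the least dimension in which an empirical minimizer on $n$ samples can be suboptimal by a fixed small constant.

| Objectives | Least dimension |
|---|---|
| The example (2) | $2^{\Theta(n)}$ |
| Symmetric, binary data | $2^{\Theta(\sqrt n)}$ |
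| Symmetric, $q\le n$ letters | $\Theta(q)\cdot2^{\Theta(\sqrt{n/q})}$ |
| Unrestricted [2, 3], or symmetric under a group of order at most $4^d$ | $\Theta(n)$ |

For symmetric problems with binary data and $\log^2d\lesssim n\le\sqrt d$, omitting regularization costs a factor of exactly order $\log d$ in the worst case. Two gaps remain. We do not know whether the factor $\log(e/\varepsilon)$ in the uniform convergence bound (10) is necessary, and we have not determined the exact rate when $n$ is close to or larger than $d$.
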